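# The Resolution of Ranking Forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

The RANKING FOREST algorithm (Clémençon, Depecker and Vayatis, 2013) aggregates $B$ ranking trees by taking their median for the probabilistic Kendall distance. If each tree has $L$ leaves, the median is a ranking of up to $L^B$ cells. We ask how many of these cells it can actually tell apart, and show that the answer is bounded in terms of $L$ alone. Whatever the number of trees and the distribution of the data, every median is constant on a set of probability at least $2^{-O(L)}$, and it takes at most $2^{2^{2^{O(L)}}}$ values. Both bounds are attained, up to the constant multiplying $L$. It follows that forests of bounded depth cannot be AUC-consistent when the posterior probability has a bounded density, and that their best possible AUC deficit is $2^{-\Theta(L)}$. The two bounds also hold, and are sharp, for the classical Kemeny–Snell median of ballots with at most $L$ indifference classes.

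**Keywords:** bipartite ranking, ranking trees, rank aggregation, median ranking, ties, AUC criterion, Hilbert's inequality

## 1. Introduction

One benefit of aggregation is that it turns coarse predictors into a fine one. An average of regression trees, as in Breiman (2001), can take arbitrarily many values even if each tree takes two. This matters in bipartite ranking, where observations with the same score are left unordered. Clémençon et al. (2013) adapted random forests to that problem. They grow randomized ranking trees (Clémençon and Vayatis, 2009) and replace the average by a *median* for the Kendall distance. With $B$ trees of $L$ leaves, the median is sought among rules with up to $L^B$ values, a class whose approximation error they note to be of order $L^{-2B}$. They also recommend aggregating several dozen trees of moderate or small depth.

This paper asks whether the median ever uses that freedom: *how many distinct scores can a forest of trees with $L$ leaves produce?* We prove that the supremum $N(L)$ over all forests and all distributions is finite, and that
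$$\log\log\log N(L)=\Theta(L).$$
We also prove that some score value always has probability greater than $2^{-33L}$, while there are forests for which no value has probability above $2^{-\lfloor L/18\rfloor}$. A forest can therefore be exponentially finer than its trees, but adding trees cannot refine it indefinitely.

On a finite set, the median considered here is that of Kemeny and Snell (1962). The number of its tied classes has been studied as a constraint imposed by the user, see D'Ambrosio et al. (2019), Romano et al. (2026) and, for a related criterion, Aledo et al. (2025). Zwicker (2018) prescribes the number of classes of both the ballots and the output, with an objective that gives no weight to tied pairs. We know of no earlier bound, depending only on $L$, for the unconstrained median.

The closest mathematical results belong to a line of work showing that a long sequence of random variables cannot increase with a uniform pairwise advantage (Komlós, 1990; Trotter and Winkler, 1998). In particular, consider a sequence in $\{1,\ldots,L\}^B$ in which every term exceeds every earlier term in at least half of the coordinates. By Theorem 1.15 of Gowers and Long (2016), its length is bounded independently of $B$. Such a sequence is a median in which *every* comparison is supported by half of the trees. A general median overrules many majorities, and its classes may have very different masses. This changes the answer: we shall see that the extremal length is simply exponential in the special case, and triply exponential in general.

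Two of our tools are adaptations of classical ones. Testing a comparison matrix against the Hilbert matrix goes back to Kwapień and Pełczyński (1970), see also Srinivasan and Yehudayoff (2023). Building a profile with prescribed majorities goes back to McGarvey (1953).

Section 2 fixes the notation. Section 3 develops the tools and solves the case $L=2$. Section 4 states the main theorems and their consequences, and Section 5 concludes. Proofs are given in the Appendix.

## 2. Probabilistic Setup for Median Scoring Rules

Let $X$ be a random observation in a space $\mathcal X$, with distribution $\mu$, and let $X'$ be an independent copy. A *scoring rule* is a measurable map $s:\mathcal X\to\mathbb R$. Throughout, $L\ge2$ is an integer and $\operatorname{sgn}(0)=0$.

**Definition 1** (KENDALL DISTANCE) *For scoring rules $s$ and $s'$, set*
$$d_X(s,s')=\tfrac12\,\mathbb E\,\big|\operatorname{sgn}(s(X')-s(X))-\operatorname{sgn}(s'(X')-s'(X))\big|.$$

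A pair costs $1$ if the two rules order it oppositely, and $1/2$ if exactly one of them ties it. This is the distance of Clémençon et al. (2013). When $\mu$ is uniform on a finite set, it is proportional to the Kemeny–Snell distance.

**Definition 2** (FOREST AND MEDIAN) *An $L$-forest is a finite list $s_1,\ldots,s_B$ of scoring rules, called trees, each taking at most $L$ values. A median of the forest is a minimizer of $\Delta_B(s)=\sum_{b}d_X(s,s_b)$ over all scoring rules.*

Any collection of ranking trees with at most $L$ leaves is an $L$-forest, however the trees were grown. We identify two rules that induce the same ranking outside a null set.

**Definition 3** (LEVELS) *The levels of a piecewise constant rule $s$ are the sets $\{s=t\}$ of positive probability. They are numbered $1,\ldots,N$ by increasing score. We write $m_i$ for the probability of level $i$, $\pi_i$ for the conditional law of $X$ on it, and $m(I)=\sum_{i\in I}m_i$.*

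*Margins and ties.* A forest defines two kernels:
$$W(x,y)=\frac1B\sum_b\operatorname{sgn}(s_b(y)-s_b(x)),\qquad T(x,y)=\frac1B\sum_b\mathbb I\{s_b(x)=s_b(y)\}.$$
The fraction of trees placing $y$ strictly above $x$ is $(1+W(x,y)-T(x,y))/2$. In particular, $|W-T|\le1$. Both kernels extend bilinearly to finite measures by integration.

**Lemma 4** (PAIRWISE FORM) *Take a finite partition on whose cells all the trees are constant. Let $V$ be the set of its cells of positive probability, with masses $\mu_x$. The medians are exactly the rules that are almost surely constant on each cell and maximize*
$$G(s)=\sum_{\{x,y\}\subset V}\mu_x\mu_y\Big[W(x,y)\operatorname{sgn}(s(y)-s(x))+T(x,y)\,\mathbb I\{s(x)=s(y)\}\Big],\tag{1}$$
*the sum being over unordered pairs of distinct cells.*

The medians of Definition 2 are thus the outputs of the aggregation step of RANKING FOREST for the distance $d_X$. Formula (1) is a weighted form of the criterion of Emond and Mason (2002).

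## 3. Ties in Median Scoring Rules

### 3.1 Local Optimality

Our bounds on arbitrary medians use only two modifications of a ranking: merging consecutive levels, and moving one level onto another.

**Lemma 5** (MERGING AND MOVING) *Consider the levels of a median, and put $W_{ij}=W(\pi_i,\pi_j)$ and $T_{ij}=T(\pi_i,\pi_j)$. For every interval $I$ of levels,*
$$\sum_{i,j\in I,\ i<j}m_im_j\,(W_{ij}-T_{ij})\ge0.\tag{2}$$
*For all levels $x<z$,*
$$\tfrac12m_xW_{xz}+\sum_{x<y<z}m_yW_{yz}\ge\tfrac12m_xT_{xz}.\tag{3}$$

This already settles the case of stumps.

**Proposition 6** (STUMPS) *Every median of a $2$-forest has at most four levels, and four is attained. Every $2$-forest has a median with at most two levels.*

**Remark 7** (POINTWISE MEDIANS) *In their experiments, Clémençon et al. (2013) use the pointwise median of the ranks as a fast substitute for the Kendall median. The two can behave very differently. Take equiprobable cells $1,\ldots,n$, with $n$ even, and the stumps $s_b(i)=\mathbb I\{i>b\}$ for $1\le b<n$. The mid-rank of $i$ under $s_b$, counted from the bottom, is $(b+1)/2$ if $i\le b$ and $(n+b+1)/2$ otherwise. Passing from $i$ to $i+1$ removes the smallest of these distinct numbers and adds a new largest one. The pointwise median therefore has $n$ levels, while the Kendall median has at most four.*

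### 3.2 Two Inequalities for Margins and Ties

The next two lemmas hold for every $L$-forest. With weights $1/(j-i)$, the margins along a sequence of length $n$ sum to $O(n)$, whereas the ties sum to at least a multiple of $n\log n$.

**Lemma 8** (MARGINS) *For nonnegative measures $\nu_1,\ldots,\nu_n$ of mass at most one,*
$$\sum_{i<j}\frac{W(\nu_i,\nu_j)}{j-i}\le\frac\pi2\Big(nL\sum_iT(\nu_i,\nu_i)\Big)^{1/2}.$$

**Lemma 9** (TIES) *Let $\nu_1,\ldots,\nu_n$ be probability measures, with $n=2^r$. For $0\le h\le r$, split them into $2^h$ consecutive groups of equal size. Let $t_h$ be the mean over the groups of $T(\bar\nu,\bar\nu)$, where $\bar\nu$ is the average of the group. Then $1/L\le t_h\le1$ and*
$$\sum_{i<j}\frac{T(\nu_i,\nu_j)}{j-i}\ge\frac n4\Big(\sum_{h<r}t_h-1\Big).$$

### 3.3 Forests with Prescribed Margins

Let $V$ be a finite partition of $\mathcal X$. For disjoint $A,A'\subset V$, let $[A,A']$ be the kernel equal to $1$ on $A\times A'$, to $-1$ on $A'\times A$, and to $0$ elsewhere.

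**Definition 10** (LAYERS AND COST) *A layer is a kernel $\sum_k[A_k,A'_k]$ in which all the sets $A_1,A_1',A_2,A_2',\ldots$ are pairwise disjoint. A kernel has cost at most $c$ if it is a combination of layers with nonnegative rational coefficients of sum at most $c$.*

The zero kernel is a layer, and so is the negative of a layer. If $F\subset V$ is strictly ordered by $\prec$, let $\sigma_F(x,y)$ equal $1$ for $x\prec y$ in $F$, $-1$ for $y\prec x$ in $F$, and $0$ otherwise. Suppose $|F|\le2^r$. Numbering $F$ in binary and grouping the pairs by their first differing digit writes $\sigma_F$ as a sum of $r$ layers. The same holds for any sum of such kernels over pairwise disjoint sets $F$.

**Lemma 11** (REALIZATION) *Let $\ell=\lfloor L/3\rfloor\ge1$, and let $w$ have cost at most $\ell/3$. There is an $L$-forest, constant on the cells of $V$, such that $W(x,y)=w(x,y)/\ell$ and $T(x,y)\le1/\ell$ for all distinct $x,y\in V$.*

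## 4. Resolution of Aggregated Scoring Rules

The first result describes how evenly a median can spread the probability over its levels.

**Theorem 12** (LARGEST LEVEL)

*(i) For every median of an $L$-forest and every nonempty interval $I$ of its levels,*
$$\max_{i\in I}m_i>2^{-33L}\,m(I).$$
*In particular, some level has probability greater than $2^{-33L}$.*

*(ii) Every strict ordering of a partition into at most $2^{\lfloor L/18\rfloor}$ cells of positive probability is the unique median of some $L$-forest.*

Part (i) does not bound the number of levels, since their masses could decay geometrically. Unequal masses do allow many more levels, but only boundedly many. Write $\operatorname{tow}(x)=2^{2^{2^x}}$.

**Theorem 13** (NUMBER OF LEVELS)

*(i) Every median of an $L$-forest has fewer than $\operatorname{tow}(71L)$ levels.*

*(ii) If $L\ge2^{22}$, some $L$-forest has a unique median with at least $\operatorname{tow}(\lfloor L/2^{18}\rfloor)$ levels. One may take for $\mu$ any atomless distribution, or the uniform distribution on a suitable finite set.*

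Each exponential in (ii) has its own source. First, the forest can impose an order on exponentially many cells of equal mass, which we call a wall. Second, a wall is so heavy that an exponentially small margin keeps lighter cells from crossing it, and such a margin can be maintained over doubly exponentially many generations of lighter and lighter walls. Third, majority cycles allow the number of walls to double at each generation.

*Consequence for the AUC.* Let $Y\in\{-1,+1\}$ be a label, with $p=\mathbb P\{Y=1\}$ and $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. With $(X',Y')$ an independent copy of $(X,Y)$, recall that
$$\mathrm{AUC}(s)=\tfrac12+\tfrac12\,\mathbb E\big[\operatorname{sgn}(s(X')-s(X))\mid Y=-1,\ Y'=1\big].$$
Its maximum is $\mathrm{AUC}^*=\mathrm{AUC}(\eta)$.

**Corollary 14** (BEST ACHIEVABLE AUC) *Suppose that $\eta(X)$ has a density bounded by $f$. Then*
$$\frac{2^{-99L}}{4f}\ \le\ \inf_{\bar s}\big(\mathrm{AUC}^*-\mathrm{AUC}(\bar s)\big)\ \le\ \frac{4^{-\lfloor L/18\rfloor}}{4p(1-p)},$$
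*where $\bar s$ ranges over all medians of all $L$-forests.*

Under this assumption, a Kendall median of trees of bounded depth is never AUC-consistent, whatever the sample size, the randomization and the number of trees. A rate $n^{-a}$ in the sample size $n$ requires trees with $\Omega(\log n)$ leaves. This is compatible with the consistency theorem of Clémençon et al. (2013), which assumes that the individual trees are already consistent.

Theorem 12 also gives the order of growth in the special case mentioned in the Introduction.

**Corollary 15** (MAJORITY-INCREASING SEQUENCES) *Consider sequences in $\{1,\ldots,L\}^B$ in which every term strictly exceeds every earlier term in at least $B/2$ coordinates. Their maximal length, over all $B$, lies between $2^{\lfloor L/18\rfloor}$ and $2^{33L}$.*

**Remark 16** (LOCAL AND EMPIRICAL MEDIANS) *The proofs of Theorems 12(i) and 13(i) use only (2), (3) and the mirror image of (3). They apply to every ranking that cannot be improved by the two modifications of Section 3.1. Since $\mu$ is arbitrary, they also apply to the ranking of a sample by an empirical median computed on that sample.*

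**Remark 17** (THE TIE PENALTY IS CRITICAL) *Replace the penalty $1/2$ for a tie by $\lambda\in(1/2,1]$, as in Fagin et al. (2006). Ordering $x$ below $y$ then costs $(1-T-W)/2+\lambda T$, and tying them costs $\lambda(1-T)$. If $W>0$ and $T\le(2\lambda-1)/(4\lambda-1)$, the first choice is strictly better than both the tie and the opposite order. Apply Lemma 11 to $w=\varepsilon\sigma_V$, with $\varepsilon>0$ small and rational. As soon as $\lfloor L/3\rfloor\ge(4\lambda-1)/(2\lambda-1)$, medians with arbitrarily many levels appear.*

## 5. Conclusion

The resolution of a Kendall median is limited by the size of the trees, however many of them are aggregated. The smallest possible mass of its largest level is $2^{-\Theta(L)}$, and the largest possible number of its levels is $\operatorname{tow}(\Theta(L))$. The constants in the exponents are far apart, so the general bounds are not numerically informative for trees of usual size. The extremal forests are constructed directly, and we do not claim that a particular tree-growing algorithm produces them. The value of $N(3)$ and the typical resolution of forests grown from data remain open.

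## Appendix A. Proofs

Relabelling scores if necessary, we take the trees to have values in $\{1,\ldots,L\}$.

### A.1 Proof of Lemma 4

For $u,v\in\{-1,0,1\}$, we have $|u-v|=1-uv-\mathbb I\{u=v=0\}$. Hence, if $s$ is constant on the cells,
$$\Delta_B(s)/B=\sum_{\{x,y\}}\mu_x\mu_y-G(s).$$
For an arbitrary $s$, build a random rule $S$, constant on the cells, by drawing $S(x)$ from the law of $s(X)$ given $X\in x$, independently for each $x\in V$. Pairs of distinct cells have the same expected cost under $S$ as under $s$. Therefore
$$\Delta_B(s)=\mathbb E\,\Delta_B(S)+\tfrac B2\,\mathbb P\{X,X'\text{ lie in the same cell and }s(X)\ne s(X')\}.$$
There are finitely many rankings of the cells, so the minimum is attained among them. Every minimizer makes the last probability zero. ∎

### A.2 Proof of Lemma 5

Merging the levels of $I$ changes $G$ by the negative of the left side of (2). Giving level $z$ the score of level $x$ changes $G$ by
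$$m_z\Big[m_x(T_{xz}-W_{xz})-2\sum_{x<y<z}m_yW_{yz}\Big].$$
Neither change can be positive. ∎

### A.3 Proof of Proposition 6

Put $a_i(b)=\pi_i\{s_b=2\}$, and let $\langle\cdot\rangle$ denote the average over $b$. With $P_{ij}=\langle(1-a_i)a_j\rangle$, we have $W_{ij}-T_{ij}=2P_{ij}-1$. By (2), $P_{i,i+1}\ge1/2$. For $1<i<N$, it follows that
$$\langle a_i\rangle\ge P_{i-1,i}\ge\tfrac12,\qquad\langle1-a_i\rangle\ge P_{i,i+1}\ge\tfrac12.$$
All four inequalities must be equalities. Merging $i$ and $i+1$ then gives another median, so a median with the fewest levels has at most two.

Suppose $N\ge5$. For $i=2,3$, the equalities give $\langle a_ia_{i+1}\rangle=\langle(1-a_i)(1-a_{i+1})\rangle=0$. Thus $a_{i+1}=1-a_i$, with values in $\{0,1\}$. Hence $a_4=a_2$ and $P_{24}=0$, which violates (2) for $I=\{2,3,4\}$.

Finally, take four cells on which $(s_1,s_2)$ equals $(1,1)$, $(2,1)$, $(1,2)$ and $(2,2)$. In this order, $W\ge T\ge0$ on every pair. The order maximizes every term of (1), so it is a median. ∎

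### A.4 Proof of Lemma 8

Define
$$f_i(b,k)=\nu_i\{s_b=k\},\qquad g_i(b,k)=\int\operatorname{sgn}(k-s_b)\,d\nu_i,$$
and use the inner product $\langle f,g\rangle=B^{-1}\sum_b\sum_{k=1}^Lf(b,k)g(b,k)$. Then $W(\nu_i,\nu_j)=\langle g_i,f_j\rangle$, $T(\nu_i,\nu_i)=\|f_i\|^2$ and $\|g_i\|^2\le L$.

Hilbert's inequality (Hardy et al., 1952) states that $|\sum_{i\ne j}u_iv_j/(j-i)|\le\pi\|u\|_2\|v\|_2$ for finite real sequences. Apply it to each coordinate $(b,k)$ and then use Cauchy–Schwarz. As $W$ is antisymmetric,
$$2\sum_{i<j}\frac{W(\nu_i,\nu_j)}{j-i}=\sum_{i\ne j}\frac{\langle g_i,f_j\rangle}{j-i}\le\pi\,(nL)^{1/2}\Big(\sum_j\|f_j\|^2\Big)^{1/2}.\qquad∎$$

### A.5 Proof of Lemma 9

A probability vector of length $L$ has squared Euclidean norm in $[1/L,1]$, which gives the bounds on $t_h$. Fix $k\in\{1,\ldots,r\}$ and consider the groups of size $2^k$. By bilinearity and $T(\nu_i,\nu_i)\le1$,
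$$\sum_{i<j\text{ in the same group}}T(\nu_i,\nu_j)\ge\frac n2\big(2^kt_{r-k}-1\big).$$
Multiply by $2^{-k-1}$ and sum over $k$. The right side is at least $\frac n4(\sum_{h<r}t_h-1)$. On the left, a pair occurs only when $2^k>j-i$, so its total coefficient is at most $1/(j-i)$. Since $T\ge0$, the result follows. ∎

### A.6 Proof of Lemma 11

The kernel $3w/\ell$ is a rational convex combination of layers. Draw a layer $\sum_k[A_k,A'_k]$ according to these weights. Independently for each $k$, draw $\xi_k$ uniformly in $\{0,1,2\}$. Set $c=\xi_k$ on $A_k$ and $c=(\xi_k+1)\bmod3$ on $A'_k$. Give the remaining cells independent uniform values of $c$ in $\{0,1,2\}$.

Given the layer, $\operatorname{sgn}(c(y)-c(x))$ has mean $1/3$ on $A_k\times A_k'$ and mean $-1/3$ on $A_k'\times A_k$. For all other pairs, the two values are equal or are independent and uniform, so the mean is $0$. The unconditional mean is therefore $w(x,y)/\ell$.

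Now set $s(x)=\ell c(x)+\zeta_x$, where the $\zeta_x$ are uniform in $\{1,\ldots,\ell\}$, independent of each other and of $c$. This only breaks ties, and does so symmetrically, so the mean sign is unchanged. Two distinct cells are tied with probability at most $1/\ell$. The random rule $s$ takes at most $L$ values and has finitely many outcomes, all with rational probabilities. Listing them with proportional multiplicities gives the forest. ∎

### A.7 Proof of Theorem 12

*Part (i).* Keep only the levels of $I$, and rescale their masses so that $m(I)=1$. Inequality (2) still holds for all subintervals. Suppose that $\varepsilon=\max_im_i\le2^{-33L}$.

Lay out the levels in order as consecutive segments of $[0,1)$, of lengths $m_i$. Put $\pi(u)=\pi_i$ on the $i$-th segment, and let $D=W-T$. For every interval $J\subset[0,1)$,
$$\iint_{u,v\in J,\ u<v}D(\pi(u),\pi(v))\,du\,dv\ge-\tfrac52\varepsilon|J|.\tag{4}$$
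Indeed, the pairs lying in two distinct segments contained in $J$ have a nonnegative total contribution, by (2). Pairs within one segment have area at most $\varepsilon|J|/2$. Pairs involving a segment only partly covered by $J$ have area at most $2\varepsilon|J|$. Since $|D|\le1$, this proves (4).

Let $n=2^r$ with $1\le r\le33L$, so that $n\varepsilon\le1$. Let $\nu_i$ be the average of $\pi(u)$ over the block $[(i-1)/n,i/n)$. Apply (4) to a union of consecutive blocks, indexed by a set $K$, and remove the pairs lying in a common block:
$$\sum_{i,j\in K,\ i<j}D(\nu_i,\nu_j)\ge-\tfrac52\varepsilon n|K|-\tfrac12|K|\ge-3|K|.$$
For $k\ge2$, sum this over the intersections of $\{1,\ldots,n\}$ with all intervals of $k$ consecutive integers. This yields
$$\sum_{i<j}\big(k-(j-i)\big)_+\,D(\nu_i,\nu_j)\ge-3nk.$$
Let $c_k=\frac1{k-1}-\frac2k+\frac1{k+1}>0$. Telescoping gives $\sum_{k\ge2}c_k(k-d)_+=1/d$ for integers $d\ge1$, and $\sum_{k\ge2}kc_k=3/2$. Consequently,
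$$\sum_{i<j}\frac{D(\nu_i,\nu_j)}{j-i}\ge-\frac92\,n.\tag{5}$$

Here the quantity $t_h$ of Lemma 9 depends only on the partition of $[0,1)$ into $2^h$ equal intervals, and not on $r$. Put $Z_r=\sum_{h<r}t_h-19$. Combining (5) with Lemmas 8 and 9 gives
$$Z_r\le2\pi\sqrt{Lt_r},\qquad1\le r\le33L.$$
For $r\ge26L$ we have $Z_r\ge7$, and hence $Z_{r+1}=Z_r+t_r\le8Z_r/7$. For $26L\le r<33L$, we obtain
$$\frac1{Z_r}-\frac1{Z_{r+1}}=\frac{t_r}{Z_rZ_{r+1}}\ge\frac7{32\pi^2L}.$$
Summing these $7L$ inequalities gives $1/7\ge49/(32\pi^2)>0.15$, a contradiction.

*Part (ii).* The case $L<18$ is trivial. Otherwise, let $V$ be the ordered partition. The kernel $w=2\sigma_V$ has cost at most $2\lfloor L/18\rfloor\le\ell/3$. In the forest of Lemma 11, $W(x,y)=2/\ell>T(x,y)$ whenever $x\prec y$. Each term of (1) is then maximized by the prescribed order and by no other choice. ∎

### A.8 Proof of Theorem 13(i)

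Set
$$\delta=2^{-33L},\quad g=\delta^{-2},\quad r=64L^2\delta^{-2},\quad n=2^r,\quad h=2gn,\quad\theta=(1-\delta)^g.$$
Then $\theta\le e^{-1/\delta}\le6\delta^3\le\delta^2/(32L)$. Moreover, $\log_2h=r+1+66L\le2r\le2^{71L}$. It therefore suffices to rule out a median with at least $2^h$ levels.

*Nested intervals.* Let $I_0$ be the set of all levels of such a median. Given $I_k$, let $x_k$ be a heaviest level in it. Let $I_{k+1}$ be the part of $I_k$ below $x_k$ or the part above $x_k$, whichever has more levels. Since $|I_{k+1}|\ge\lfloor|I_k|/2\rfloor$, the intervals $I_0,\ldots,I_h$ are nonempty. By Theorem 12(i),
$$m_{x_k}\ge\delta\,m(I_k),\qquad m(I_{k+g})\le\theta\,m(I_k).$$
After negating the median and all the trees if necessary, $I_{k+1}$ lies above $x_k$ for at least $gn$ indices $k<h$. Take every $g$-th such index, starting with the first. This gives $k_1<\cdots<k_n$, with $k_{i+1}\ge k_i+g$ and $k_n+g\le h$.

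*Comparing scales.* For $k=k_i$, define
$$\nu_i=\frac1{m(I_k)}\Big(\tfrac12m_{x_k}\pi_{x_k}+\sum_{x_k<y<\min I_{k+g}}m_y\pi_y\Big),\qquad\tau_i=\pi_{x_k}.$$
The measure $\nu_i$ is a combination of the $\pi_y$ with $y\in I_k$. Its total weight is at most one, and its weight on $\tau_i$ is at least $\delta/2$.

Let $z\in I_{k+g}$ and apply (3) to $x_k<z$. The terms with $y\in I_{k+g}$ contribute at most $m(I_{k+g})$, so
$$W(\nu_i,\pi_z)\ge\tfrac\delta2\,T(\tau_i,\pi_z)-\theta.$$
For $j>i$, all the levels occurring in $\nu_j$ belong to $I_{k_j}\subset I_{k+g}$. Sum with their weights and use $T\ge0$:
$$W(\nu_i,\nu_j)\ge\tfrac{\delta^2}4\,T(\tau_i,\tau_j)-\theta.$$
Divide by $j-i$ and sum over $i<j$, noting that $\sum_{i<j}1/(j-i)\le nr$. Lemma 8 for the $\nu_i$ and Lemma 9 for the $\tau_i$ give
$$\frac\pi2\sqrt L\ \ge\ \frac{\delta^2}{16}\Big(\frac rL-1\Big)-\theta r\ \ge\ 2L-\frac1{16},$$
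a contradiction. ∎

### A.9 Proof of Theorem 13(ii)

Put
$$q=\lfloor L/2^{18}\rfloor\ge16,\qquad\rho=2^{-q},\qquad M=\rho^{-2},\qquad H=2^{2^q}.$$

*The cells.* Take a complete binary tree with generations $0,\ldots,H-1$. It only serves to index the cells. Write $|u|$ for the generation of a node $u$, and $u0,u1$ for its children. Each node carries a *lower wall* $V_u^-$ and an *upper wall* $V_u^+$, each an ordered list of $M$ cells. Put $V_u=V_u^-\cup V_u^+$ and $V=\bigcup_uV_u$. Then $|V|\ge2^H=\operatorname{tow}(q)$.

A cell $x\in V_u$ has generation $|x|=|u|$ and mass $\mu_x=\rho^{|u|}$. We omit the normalizing constant, which does not affect the maximizers of (1). The normalized masses are rational, so they can be realized in both settings of the theorem.

Define recursively the list
$$\mathcal L_u=\big(V_u^-,\ \mathcal L_{u0},\ \mathcal L_{u1},\ V_u^+\big),$$
omitting the middle entries at a leaf. The list of the root is a strict order $\prec$ on $V$. We shall make it the unique median.

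Let $F(u,e)$ consist of the cells of $u$ and of its descendants at most $e$ generations below it. For two cells with $|x|\le|y|$, let $v$ be the last common ancestor of their nodes, a node being its own ancestor. The *type* of the pair is $(\alpha,\beta)=(|x|-|v|,\ |y|-|v|)$.

*The kernel.* Let $w=w_1+w_2$, where
$$w_1=2^{11}\sum_{e=0}^{H-1}2^{-e}\sum_u\sigma_{F(u,e)}.$$
If $x\prec y$ and the pair has type $(\alpha,\beta)$, then $w_1(x,y)\ge2^{11-\beta}$. When $|z|\ge|y|+5$, set $w_2(y,z)=\rho$ if $y$ is in a lower wall and $w_2(y,z)=-\rho$ if $y$ is in an upper wall. Extend $w_2$ antisymmetrically, and by zero to the remaining pairs.

For fixed $e$, the sets $F(u,e)$ with $|u|$ in a given class modulo $e+1$ are disjoint, and each has at most $2^{2q+e+2}$ cells. The cost of $w_1$ is therefore at most
$$2^{11}\sum_{e\ge0}2^{-e}(e+1)(2q+e+2)=2^{14}(q+2).$$

Next, consider the sum of $[\{y\},\{z\}]$ over all $y$ in lower walls and all $z$ with $|z|>|y|$. Grouping by the first binary digit at which the generations differ writes it as a sum of $2^q$ layers. For $1\le d\le4$, its part with $|z|-|y|=d$ is a sum of two layers, according to the parity of $\lfloor|y|/d\rfloor$. Subtract these four parts, and treat the upper walls in the same way. The cost of $w_2$ is at most $2\rho(2^q+8)\le3$.

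The total cost is at most $2^{14}(q+3)\le\ell/3$, where $\ell=\lfloor L/3\rfloor$. We take the forest given by Lemma 11.

*Comparison with a competitor.* Let $s^*$ induce $\prec$, and let $s$ be any other ranking of $V$. Call a pair $x\prec y$ *violated* if $s(x)\ge s(y)$, and put
$$\Lambda=\sum_{\text{violated pairs}}2^{-\beta}\mu_x\mu_y>0.$$
Let $\Xi$ be the sum of $\mu_x\mu_y$ over the pairs tied by $s$ whose generations differ by at most $5$. Define
$$\phi_u(t)=\sum_{y\in V_u^-}\operatorname{sgn}(t-s(y))+\sum_{y\in V_u^+}\operatorname{sgn}(s(y)-t),$$
$$\Phi(z)=\sum_{|u|\le|z|-5}\rho^{|u|+1}\phi_u(s(z))+\sum_{|u|\le|z|-6}\rho^{|u|}\,\#\{y\in V_u:s(y)=s(z)\}.$$
The first sum in $\Phi$ accounts for $w_2$, and the second for the ties not counted in $\Xi$.

Under $s^*$, the factor $\phi_u$ in the first sum equals $2M$ if $z\in\mathcal L_u$ and $0$ otherwise. The corresponding value of $\Phi$ is thus
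$$\Phi^*(z)=\sum_{0\le j\le|z|-5}2M\rho^{j+1}.$$
Since $\ell W=w$ and $\ell T\le1$ on distinct cells, (1) gives
$$\ell\big(G(s)-G(s^*)\big)\le-2^{11}\Lambda+\Xi+\sum_z\mu_z\big(\Phi(z)-\Phi^*(z)\big).\tag{6}$$
We now bound the last two terms by multiples of $\Lambda$.

*Step 1: balanced pairs.* Call a pair *balanced* if its type satisfies $6\le\alpha\le\beta<2\alpha$. Let $\Gamma$ be the sum of $\mu_x\mu_y$ over the violated balanced pairs. We claim that
$$\Gamma\le2^{20}\rho^3\Lambda.\tag{7}$$

Take such a pair, with last common ancestor $v$. The last cell $c_v$ of $V_{v0}^+$ lies strictly between its two members for $\prec$. Hence one member, say $x$, forms a violated pair with $c_v$. Charge the original pair to $\{x,c_v\}$. This latter pair determines both $x$ and $v$, since $|x|>|c_v|$.

Let $\kappa$ be the term of $\{x,c_v\}$ in $\Lambda$, and let $e=|x|-|v|$. Then $\kappa\ge2^{-e}\mu_x\rho^{|v|+1}$. The other member of a pair charged to $\{x,c_v\}$ lies $e'\ge6$ generations below $v$, with $e<2e'$. The cells lying $e'$ generations below $v$ have total mass at most $2M(2\rho)^{e'}\rho^{|v|}$. The total charge is therefore at most
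$$\sum_{e'\ge6}\frac{4^{e'}\kappa}{\rho^{|v|+1}}\cdot2M(2\rho)^{e'}\rho^{|v|}=\frac{2M\kappa}\rho\sum_{e'\ge6}(8\rho)^{e'}\le2^{20}\rho^3\kappa.$$
Summing proves (7).

A pair counted in $\Xi$ is violated and has $\beta\le\alpha+5$. If $\alpha\le5$, then $\beta\le10$. Otherwise the pair is balanced. Hence
$$\Xi\le2^{10}\Lambda+\Gamma.\tag{8}$$

*Step 2: loose nodes.* Call a node $u$ with parent $v$ *loose* if $F(v,1)$ contains a violated pair. Call the root loose if its own cells contain a violated pair. In either case, this pair contributes at least $\rho^{2|u|}/2$ to $\Lambda$. A given pair serves at most four nodes, so
$$\sum_{u\text{ loose}}\rho^{2|u|}\le8\Lambda.\tag{9}$$

Let $J_u=[\min_{V_u}s,\ \max_{V_u}s]$. We claim that, for every cell $z$,
$$\Phi(z)-\Phi^*(z)\le8M\sum_{u\text{ loose},\ |u|\le|z|-5}\rho^{|u|}\,\mathbb I\{s(z)\in J_u\}.\tag{10}$$

Put $t=s(z)$, and call $u$ *active* if $t\in J_u$. An inactive node contributes zero to $\Phi(z)$, and an active node contributes at most $4M\rho^{|u|}$.

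Suppose that $u$ is active, is not loose, and has a parent $v$. Then $s$ is strictly increasing for $\prec$ on $F(v,1)$. Therefore $t$ lies strictly between the scores of the two walls of $v$, the node $v$ is active, and the sibling of $u$ is inactive. Join every such $u$ to its parent. This splits the active nodes into disjoint descending paths, each starting at a loose node or at the root.

A path starting at a loose node $u$ contributes at most $\sum_{j\ge|u|}4M\rho^j\le8M\rho^{|u|}$. It contributes nothing if $|u|>|z|-5$.

There remains at most one path $u_0,\ldots,u_j$, starting at the root and containing no loose node. Its contribution to the first sum in $\Phi(z)$ is at most the sum of the terms of $\Phi^*(z)$ with index at most $j$. Among its nodes, only $u_j$ can have a cell of score $t$. It has at most one such cell, because it is not loose. This tie is counted only if $j\le|z|-6$. It then contributes $\rho^j\le2M\rho^{j+2}$, and the right side is the unused term of index $j+1$ in $\Phi^*(z)$. The whole path thus contributes at most $\Phi^*(z)$. As $\Phi^*(z)\ge0$, (10) also holds when there is no such path.

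*Step 3: summation.* By (10), we must bound the sum of $\rho^{|u|}\mu_z$ over all $(u,z)$ with $u$ loose, $|z|\ge|u|+5$ and $s(z)\in J_u$. Let $(\alpha,\beta)$ be the common type of the pairs $\{y,z\}$ with $y\in V_u$. We have $\beta\ge\alpha+5$.

Suppose first that $\beta<2\alpha$. These pairs are then balanced, and $z\notin\mathcal L_u$. So $z$ precedes all of $V_u$ or follows all of it. Since $s(z)\in J_u$, one of the pairs $\{y,z\}$ is violated. Distinct $(u,z)$ give distinct pairs, so this case contributes at most $\Gamma$.

Suppose now that $\beta\ge2\alpha$, and put $d=\beta-\alpha\ge\max(5,\alpha)$. The cell $z$ has generation $|u|+d$, and its node shares with $u$ an ancestor at most $d$ generations above $u$. For given $u$ and $d$, there are at most $2M4^d$ such cells. By (9), this case contributes at most
$$\sum_{u\text{ loose}}\rho^{2|u|}\cdot2M\sum_{d\ge5}(4\rho)^d\le2^{15}\rho^3\Lambda.$$

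Together with (7), this gives
$$\sum_z\mu_z\big(\Phi(z)-\Phi^*(z)\big)\le8M(2^{20}+2^{15})\rho^3\Lambda\le2^{24}\rho\Lambda.$$
Substitute this bound, (7) and (8) into (6). Since $\rho\le2^{-16}$,
$$\ell\big(G(s)-G(s^*)\big)\le\big(-2^{10}+2^{20}\rho^3+2^{24}\rho\big)\Lambda<0.$$
By Lemma 4, $s^*$ is the unique median. It has $|V|\ge\operatorname{tow}(q)$ levels. ∎

### A.10 Proof of Corollary 14

Write $\eta=\eta(X)$ and $\eta'=\eta(X')$. Conditioning on $(X,X')$ and symmetrizing gives the usual identity
$$\mathrm{AUC}^*-\mathrm{AUC}(s)=\frac{\mathbb E\big[|\eta'-\eta|-(\eta'-\eta)\operatorname{sgn}(s(X')-s(X))\big]}{4p(1-p)}.\tag{11}$$
The integrand is nonnegative, and it equals $|\eta'-\eta|$ on tied pairs. If a level $C$ has probability $m$, then for every real $y$,
$$\mathbb E\big[|\eta-y|\,\mathbb I\{X\in C\}\big]\ge\int_0^{m/(2f)}(m-2ft)\,dt=\frac{m^2}{4f}.$$
Since $4p(1-p)\le1$, the deficit is at least $m^3/(4f)$. Theorem 12(i) gives the lower bound.

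For the upper bound, cut $\mathcal X$ at the quantiles of $\eta(X)$ into $n=2^{\lfloor L/18\rfloor}$ equiprobable cells. By Theorem 12(ii), their natural order is a median of an $L$-forest. Only pairs within one cell contribute to (11), and the oscillations of $\eta$ on the cells sum to at most one. The numerator of (11) is therefore at most $n^{-2}$. ∎

### A.11 Proof of Corollary 15

View the $n$ terms of the sequence as equiprobable cells, and the coordinates as trees. The hypothesis says that $W(i,j)\ge T(i,j)$ for all $i<j$. The given order then maximizes every term of (1), so it is a median. Theorem 12(i) gives $n<2^{33L}$. Conversely, the forest built for Theorem 12(ii) has $W(i,j)>T(i,j)$ for all $i<j$, on $2^{\lfloor L/18\rfloor}$ cells. ∎
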